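# Repairing at Near-Minimal Cost: The Query Complexity of Optimal Transport between Reweightings of a Log-Concave Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed classifier can be repaired by transporting the inputs of a disadvantaged group to a counterfactual distribution. The cheapest such repair solves an optimal transport problem whose size is exponential in the number of features $d$. We study this problem when both distributions are given by black-box densities, bounded by $B$, with respect to a known log-concave reference distribution with Poincaré constant $\sigma^2$.

We show that the optimal root-mean-square cost can be estimated within $\varepsilon\sigma$ from $\exp(\mathrm{poly}(\log B,1/\varepsilon))$ queries, in any dimension. We then construct a randomized preprocessor that produces the counterfactual distribution exactly, at a cost within $\varepsilon\sigma$ of the optimum. It uses $\tilde O(d^2)$ times as many queries per individual. Given a sampler that removes Gaussian noise from the reference, its expected running time is polynomial in $d$. Finally, we prove that for $B=6$ and a suitable reference, both tasks require $\exp(\varepsilon^{-c})$ queries. In this model, exponential dependence on the dimension can be avoided, but exponential dependence on the accuracy cannot.

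## 1 Introduction

A classifier is *repaired* when its disparate impact is removed without changing the model. Wang, Ustun and Calmon (2019) proposed to do this in two steps. The first reweights the input distribution of the disadvantaged group, using black-box predictions, until a disparity metric is minimized. The result is a *counterfactual distribution*. The second builds a preprocessor that realizes this distribution while altering features as little as possible.

The second step is an optimal transport problem, which they solve as a linear program over the observed inputs. With many features, this meets two obstacles:

- A new individual almost never coincides with an observed one, so the preprocessor is undefined where it is needed.
- Observed individuals are far apart, so moving one onto another can cost far more than the optimal repair of the population.

In this paper, we ask whether the population-level problem can be solved one individual at a time, by querying the black box. We answer this question when the group and its counterfactual are arbitrary bounded reweightings of a log-concave distribution. They may be multimodal, discontinuous, and dependent on every feature.

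**Contributions.** Under this assumption, we obtain the following results.

1. The optimal transport cost can be estimated to a given additive accuracy with a number of queries that does not depend on the dimension (Theorem 1).
2. There is an approximation scheme for the repair itself (Theorem 2). Its output distribution is exact, and its cost exceeds the optimum of the given instance by an arbitrarily small additive term. Its complexity is a fixed polynomial in $d$ times a function of the accuracy and the density bound.
3. For both tasks, the worst-case number of queries must grow exponentially in a power of the inverse accuracy (Theorem 3).

**Use Cases.** The results apply whenever two distributions are specified by bounded weights on a common log-concave population. For example:

- an auditor wants to know how much a repair would alter features before deploying it;
- the user of a prediction API wants to compute the repaired input of one applicant;
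- an analyst wants the Wasserstein distance between two groups, given their membership probabilities.

**Related Work.** Transport-based repair goes back to Feldman et al. (2015) and Gordaliza et al. (2019). Estimating transport costs from samples alone suffers from the curse of dimensionality in general (Niles-Weed and Rigollet, 2022).

The closest work is that of Beigi et al. (2025), which builds on Etesami et al. (2020). They ask for transport maps of small or optimal cost that run in time polynomial in the dimension. For product sources, they approach the cost of the Knothe–Rosenblatt map, and hence Talagrand's bound for Gaussians. These are upper bounds on the optimal cost. We approach the optimal cost itself, and our source need not be a product or even log-concave.

Our upper bounds combine several existing ideas. The underlying Markov chain is the proximal sampler (Lee et al., 2021; Chen et al., 2022). Comparing entropic and quadratic costs is classical for the Schrödinger problem (Léonard, 2014), and our comparison uses the shifting argument of Altschuler and Chewi (2023). Capped scaling iterations appear in Chizat et al. (2018), and local simulation of iterative algorithms in Parnas and Ron (2007). Replacing random paths by their mean velocity underlies rectified flows (Liu et al., 2023). We do this with exact marginals, and bound the error by a forward–backward argument in the style of Lyons and Zheng (1988).

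Our lower bound adapts the hierarchy of decoy vertices that Behnezhad et al. (2023) introduced for maximum matching. We give a self-contained analysis of a variant that can be embedded in a convex body.

## 2 Framework

In this section, we define the access model and state the main results.

**Preliminaries.** The *reference* $\mu$ is a probability distribution on $\mathbb R^d$ with a log-concave density. We assume a known $\sigma$ such that $\mathrm{Var}_\mu(g)\le\sigma^2\int|\nabla g|^2d\mu$ for all smooth $g$. One can take $\sigma=1$ for the standard Gaussian, and $\sigma^2=O(\log d)\,\|\mathrm{Cov}(\mu)\|_{\rm op}$ for any $d\ge2$ (Klartag, 2023).

The target group has input distribution $P_0=f_0\mu$, and its counterfactual distribution is $Q=f_1\mu$. The densities are measurable, with $0\le f_0,f_1\le B$. We write $\ell=1+\log B$. The optimal cost of repair is
$$W=W_2(P_0,Q)=\inf\big\{(\mathbb E|X-Y|^2)^{1/2}:X\sim P_0,\ Y\sim Q\big\}.$$
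For nonnegative functions $g,g'$ with equal integrals, $W_2(g,g')$ denotes the same distance between the unnormalized measures $g\mu$ and $g'\mu$.

**Access Model.** Algorithms use exact real arithmetic and two oracles.

**Definition 1.** A *query* returns $f_0(x)$ and $f_1(x)$ at a chosen point $x$. A *reference call* returns a sample from $\mu$ or, for chosen $z$ and $s$, from the denoising distribution
$$D_s(z,dx)\propto e^{-|x-z|^2/2s^2}\mu(dx).$$

Reference calls do not involve the classifier. They are log-concave sampling problems, and are explicit when $\mu$ is Gaussian.

**Example 1.** Let $\mu$ be the overall population and $S$ the sensitive attribute. Then $f_0(x)=\Pr(S=0\mid x)/\Pr(S=0)$. For a classifier $h$, a descent step of Wang et al. toward statistical parity gives $f_1=f_0\cdot(1+\kappa(h-\mathbb E_{P_0}h))$, where $\kappa$ is the step size.

Suppose that $P_0=\mu=N(0,I)$, $h(x)=\mathbb 1[x_1>0]$ and $\kappa=1$. Then $W$ is a positive constant. In contrast, any two points in a sample of size $e^{o(d)}$ are about $\sqrt{2d}$ apart, with high probability.

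**Main Results.** Throughout, $c$ and $C$ are positive absolute constants, and $\tilde O$ hides powers of $\log(2d)$. For $\varepsilon\in(0,1)$, let
$$\mathcal C(B,\varepsilon)=\exp\big(C(\ell/\varepsilon)^C\big).$$

**Theorem 1 (Cost of repair).** Let $\mu$ be log-concave and $f_0,f_1\le B$. There is an algorithm that estimates $W$ within $\varepsilon\sigma$, with probability at least $2/3$, using at most $\mathcal C(B,\varepsilon)$ queries and reference calls.

**Theorem 2 (Near-optimal repair).** Under the same assumptions, there is a randomized preprocessor $T$ such that, for $X\sim P_0$,
$$T(X)\sim Q\qquad\text{and}\qquad(\mathbb E|T(X)-X|^2)^{1/2}\le W+\varepsilon\sigma .$$
In expectation, computing $T(X)$ takes $\mathcal C(B,\varepsilon)\tilde O(d^2)$ queries and $\mathcal C(B,\varepsilon)\tilde O(d^3)$ reference calls and vector operations.

**Theorem 3 (Lower bound).** For every sufficiently large $d$, there is a convex body in $\mathbb R^d$ whose uniform distribution $\mu$ admits $\sigma=1$ and has the following property. For $B=6$ and $\varepsilon=d^{-C}$, any algorithm with the accuracy guarantee of Theorem 1 or Theorem 2 makes at least $2^{cd}$ queries in expectation on some input. This holds with unlimited computation.

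Thus, for each fixed $B\ge6$, the query complexity of estimating $W$, in the worst case over dimensions and references, is $\exp(\varepsilon^{-\Theta(1)})$. From now on we rescale so that $\sigma=1$. All proofs are in Appendix A.

## 3 Methodology

In this section, we replace the transport problem by an entropic problem that can be solved locally. The entropic coupling adds noise in every coordinate, so it is itself a poor repair. Its relative entropy nevertheless determines $W$ with an error that does not depend on $d$.

### 3.1 Measuring Cost by Entropy

Let $K_s$ be the Markov kernel that adds $N(0,s^2I)$ noise and then applies $D_s$. It is reversible with respect to $\mu$. Fix $N\ge1$ and put
$$R=K_s^N,\qquad t=Ns^2,\qquad q=Rf_1 .$$
For bounded $a,b\ge0$, consider the measure $\pi_{a,b}(dx,dy)=a(x)b(y)\mu(dx)R(x,dy)$. Its marginals have densities $aRb$ and $bRa$. If its mass is $Z>0$, we define
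$$H(a,b)=\int\log\frac{a(x)b(y)}{Z}\,d\pi_{a,b}\ \ge 0 .$$

**Proposition 1.**

(i) If $b$ is bounded above and bounded away from zero, then
$$\int q\log b\,d\mu-\int f_0\log Rb\,d\mu\le \frac{W^2}{4t}.$$

(ii) If $N=1$, then $W_2^2(aRb,bRa)\le4tH(a,b)$.

Both parts have the same constant $4t$. This is what allows us to approach the optimum rather than a multiple of it.

### 3.2 Computing the Coupling

Fix $L\ge\max(\ell,2)$ and $n=\lceil(L+\log B)^2\rceil$. Starting from $\beta_0=e^L$, define the functions
$$\alpha_k=\frac1{\max\{1,R(q\beta_k)\}},\qquad\beta_{k+1}=\min\Big\{e^L,\frac1{R(f_0\alpha_k)}\Big\}.\tag{1}$$
Let $a_k=f_0\alpha_k$ and $b_k=q\beta_{k+1}$, and let $1-\delta_k$ be the mass of $\pi_{a_k,b_k}$. We write $\mathrm{avg}_k$ for the average over $0\le k<n$, and set
$$V=\mathrm{avg}_k\int(q\log\beta_{k+1}+f_0\log\alpha_{k+1})\,d\mu .$$

**Proposition 2.** The marginal densities of $\pi_{a_k,b_k}$ are at most $f_0$ and $q$, respectively. Moreover,
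$$\mathrm{avg}_k\big[H(a_k,b_k)+L\delta_k\big]-2\ell\ \le\ V\ \le\ \frac{W^2}{4t}.$$

Thus a large cap $L$ forces the iteration to couple almost all of the mass.

### 3.3 Evaluating the Coupling from Queries

The functions in (1) are never stored. Each is evaluated at a requested point by recursive sampling.

**Proposition 3.** For $k\le n$, there are randomized estimators $\hat\alpha_k(x)\in[e^{-2L},1]$ and $\hat\beta_k(x)\in[e^{-L},e^L]$ whose mean absolute errors are at most $e^{-10L}$ at every $x$. Each uses $e^{O(L^5)}$ queries and samples from $R$.

The estimator in Theorem 1 is $2\sqrt{t\max(\hat V,0)}$, where $N=1$ and $\hat V$ is a Monte Carlo estimate of $V$.

## 4 Model Repair

In this section, we turn the noisy coupling into a preprocessor with small displacement. For a function $a$ with values in $[0,A]$, a *coin* is a procedure that, given $x$, returns heads with probability $a(x)/A$.

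**Plans.** A *plan* is a sequence $\omega=(x_0,z_1,x_1,\dots,z_N,x_N)$. Let $\Pi_0$ be its law when $x_0\sim\mu$, $z_j\sim N(x_{j-1},s^2I)$ and $x_j\sim D_s(z_j,\cdot)$. Let $\Pi$ have density $a(x_0)b(x_N)/Z$ with respect to $\Pi_0$.

A plan defines a curve from $z_1$ to $z_N$ on the time interval $[0,(N-1)\pi/2]$. At time $u=(j-1)\pi/2+\theta$, with $0\le\theta\le\pi/2$, its position is
$$\xi_u=x_j+\cos\theta\,(z_j-x_j)+\sin\theta\,(z_{j+1}-x_j).\tag{2}$$

**Replanning.** We follow each plan only briefly, and then draw a new one through the current position. This preserves the distribution at every time and averages out the noise.

> **Algorithm 1: Replanning.** Input: a point $X$ and a rate $\lambda$.
>
> 1. Draw a plan from $\Pi$ conditionally on $x_0=X$, and start following its curve.
> 2. At each time $u$ of a rate-$\lambda$ Poisson process, redraw the plan from $\Pi$ conditionally on the current value of $\xi_u$.
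> 3. Return the endpoint $x_N$ of the last plan.

**Proposition 4.** Suppose that $a,b\le A$ have coins, $N\ge2$, and $s\le\eta/(A\sqrt d)$. With $\lambda=2A^2td/\eta^2$, Algorithm 1 maps $X\sim (aRb)\mu/Z$ to $Y\sim(bRa)\mu/Z$, and
$$(Z\,\mathbb E|Y-X|^2)^{1/2}\le2\sqrt{tH(a,b)}+4\eta .$$
It uses at most $A^2(1+2\lambda N)/Z$ trials in expectation. Each trial takes at most $N+1$ reference calls and one flip of each coin.

**Leftover Mass.** The mass that (1) leaves uncoupled is handled by a coarser procedure.

**Proposition 5.** Let $g,g'\le B$ be nonnegative functions with coins and with the same integral $\delta\in(0,1]$. For $\eta\in(0,1)$, one can map $X\sim g\mu/\delta$ to $Y\sim g'\mu/\delta$ so that
$$(\delta\,\mathbb E|Y-X|^2)^{1/2}\le C\sqrt\delta\,\log^{3/2}(eB/\delta)+\eta .$$
The expected numbers of coin flips and reference calls are at most $\delta^{-1}(2B/\eta)^C$ times $\tilde O(d^2)$ and $\tilde O(d^3)$, respectively.

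**Preprocessor.** To obtain exact marginals, we define the coupling through the *means* of the estimators, shrunk slightly:
$$\tilde\alpha_k=(1-L^{-1})\,\mathbb E\hat\alpha_k,\quad\tilde\beta_k=(1-L^{-1})\,\mathbb E\hat\beta_{k+1},\quad\tilde a_k=f_0\tilde\alpha_k,\quad\tilde b_k=q\tilde\beta_k .$$

> **Algorithm 2: Repair.** Input: $X\sim P_0$.
>
> 1. Choose $k\in\{0,\dots,n-1\}$ uniformly. Let $\theta_0=\tilde\alpha_kR\tilde b_k$ and $\theta_1=\tilde\beta_kR\tilde a_k$.
> 2. With probability $\theta_0(X)$, apply Algorithm 1 with $(\tilde a_k,\tilde b_k)$. Otherwise, apply Proposition 5 with $g=f_0(1-\theta_0)$ and $g'=q(1-\theta_1)$.
> 3. Apply Algorithm 1 with $(a,b)=(1,f_1)$ to the result, and return its output.

## 5 Limits of Black-Box Repair

In this section, we show that accurate transport can encode a hard matching problem.

A *Feistel network* is a permutation of $\{0,1\}^{2n}$ computed in rounds. Each round adds a function of one half of the bits to the other half, modulo 2, and the halves alternate. A *wired graph* consists of 14-round Feistel networks $\Phi_1,\dots,\Phi_\Delta$ and a set of pairs $(u,j)$ that are declared to be edges. The edge $(u,j)$ joins the left vertex $u$ to the right vertex $\Phi_j(u)$.

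A *graph query* evaluates a round function or asks whether a pair is an edge. Let $\nu$ be the size of a maximum matching, divided by $4^n$.

**Proposition 6.** For large $n$, there are $\Delta\le n^C$, a number $\nu_0$, and two distributions on wired graphs with the following properties. With probability at least $0.95$, the first has $\nu\le\nu_0$ and the second has $\nu\ge\nu_0+1/(12n)$. An algorithm making $r$ graph queries distinguishes them with advantage at most $(nr)^C2^{-n}$.

**Proposition 7.** For large $n$ and $\Delta\le n^C$, there are a number $\kappa\ge n^{-O(1)}$ and a convex body in $\mathbb R^{4n+2}$ whose uniform distribution admits $\sigma=1$, with the following property. Every wired graph determines densities $f_0,f_1\le6$ that can be evaluated with $O(1)$ graph queries and satisfy
$$\big|W/\kappa-\sqrt{2-\nu}\big|\le 1/(200n).$$

In this construction, each vertex is a connected region of the population. A small amount of mass moves almost freely within a region, and pays a fixed price to cross between regions.

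## 6 Conclusion

For bounded reweightings of a log-concave distribution, a repair of near-minimal cost can be computed from black-box queries in time polynomial in the dimension. Its cost can be estimated with a dimension-free number of queries. In both cases, exponential dependence on the accuracy is unavoidable in general.

**Limitations.** The exponents in $\mathcal C(B,\varepsilon)$ are large, and we do not propose the algorithms for practical use. We assume normalized densities and exact reference calls. Our error is additive, and our preprocessor is randomized.

Exact realization of $Q$ settles metrics that depend only on inputs and predictions, such as statistical parity. For metrics involving true outcomes, it does so only under the convention of Wang et al. that the law of the outcome given the inputs stays fixed.

Finally, $P_0$ is not log-concave in our hard instances. We do not know whether polynomial dependence on $1/\varepsilon$ is possible when $P_0=\mu$.

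## References

- J. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv, 2023.
- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- S. Behnezhad, M. Roghani and A. Rubinstein. Local computation algorithms for maximum matching: new lower bounds. *FOCS*, 2023.
- S. Beigi, O. Etesami, M. Mahmoody and A. Najafi. New algorithmic directions in optimal transport and applications for product spaces. *ISAAC*, 2025. arXiv:2509.21502.
- Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.
- L. Chizat, G. Peyré, B. Schmitzer and F.-X. Vialard. Scaling algorithms for unbalanced optimal transport problems. *Math. Comp.*, 2018.
- O. Etesami, S. Mahloujifar and M. Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. *SODA*, 2020.
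- M. Feldman, S. Friedler, J. Moeller, C. Scheidegger and S. Venkatasubramanian. Certifying and removing disparate impact. *KDD*, 2015.
- P. Gordaliza, E. del Barrio, F. Gamboa and J.-M. Loubes. Obtaining fairness using optimal transport theory. *ICML*, 2019.
- T. Holenstein, R. Künzler and S. Tessaro. The equivalence of the random oracle model and the ideal cipher model, revisited. *STOC*, 2011.
- M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 2016.
- B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.
- Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
- C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.*, 2014.
- X. Liu, C. Gong and Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. *ICLR*, 2023.
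- T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.
- J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 2022.
- M. Parnas and D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theoret. Comput. Sci.*, 2007.
- H. Wang, B. Ustun and F. P. Calmon. Repairing without retraining: avoiding disparate impact with counterfactual distributions. *ICML*, 2019.

## A Omitted Proofs

In A.1–A.7, integrals with no specified measure are taken against $\mu$.

### A.1 Properties of Noising and Denoising

Let $G(x,\cdot)=N(x,s^2I)$ and $D=D_s$, and let $J$ be either kernel. Each $\rho=J(x,\cdot)$ is $s^{-2}$-strongly log-concave. It therefore satisfies $\mathrm{Cov}(\rho)\preceq s^2I$ and the Talagrand and log-Sobolev inequalities (Bakry et al., 2014):
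$$W_2^2(\rho',\rho)\le2s^2\,\mathrm{KL}(\rho'\|\rho),\qquad\mathrm{KL}(\rho'\|\rho)\le\frac{s^2}2\,\mathbb E_{\rho'}\Big|\nabla\log\frac{d\rho'}{d\rho}\Big|^2.\tag{3}$$
The measures $J(x)=J(x,\cdot)$ form an exponential family with natural parameter $x/s^2$. The covariance bound and (3) give
$$\mathrm{KL}(J(y)\|J(x))\le\frac{|x-y|^2}{2s^2},\qquad W_2(J(y),J(x))\le|x-y|.\tag{4}$$

For bounded $g\ge0$ with $Jg>0$, let $J^g(x)$ be the probability measure proportional to $gJ(x)$. Then $s^2\nabla\log Jg(x)$ is the difference between the means of $J^g(x)$ and $J(x)$. By (3),
$$s^2|\nabla\log Jg(x)|^2\le2\,\mathrm{KL}(J^g(x)\|J(x)).\tag{5}$$
The covariance bound also shows that $\nabla Jg$ is bounded.

### A.2 Proof of Proposition 1

**Part (i).** We claim that any composition $J_k$ of $k$ such kernels satisfies
$$J_k(\log b)(y)\le\log J_kb(x)+\frac{|x-y|^2}{2ks^2}.$$
For $k=1$, this follows from (4) and the variational formula for relative entropy. For the inductive step, put $g=J_kb$ and $w=x+(y-x)/(k+1)$. Average the inductive hypothesis over an optimal coupling of $J(y)$ and $J(w)$, and then use the case $k=1$:
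$$JJ_k(\log b)(y)\le J(\log g)(w)+\frac{|y-w|^2}{2ks^2}\le\log Jg(x)+\frac{|w-x|^2}{2s^2}+\frac{|y-w|^2}{2ks^2}.$$
The last two terms sum to $|x-y|^2/(2(k+1)s^2)$, which proves the claim.

Apply the claim to $R$, with $k=2N$, and integrate over an optimal coupling of $P_0$ and $Q$. By reversibility, $\int f_1R(\log b)=\int q\log b$.

**Part (ii).** When $N=1$, the points $x_0$ and $x_1$ are conditionally independent given $z_1$, under both $\Pi_0$ and $\Pi$. Let $e_0,e_1$ be the relative entropies of their conditional laws under $\Pi$ with respect to $D(z_1)$. The chain rule gives $\mathbb E_\Pi(e_0+e_1)\le H(a,b)/Z$.

By (3), the two conditional laws can be coupled at squared cost at most $2s^2(\sqrt{e_0}+\sqrt{e_1})^2\le4t(e_0+e_1)$. Averaging over $z_1$ and multiplying by $Z$ completes the proof. ∎

### A.3 Proof of Proposition 2

Since $\beta_1\le\beta_0$, induction shows that $\alpha_k$ increases and $\beta_k$ decreases with $k$. Their ranges lie in $[e^{-L}/B,1]$ and $[1/B,e^L]$.

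Write $\pi_k=\pi_{a_k,b_k}$. Its second marginal is $q\beta_{k+1}R(f_0\alpha_k)\le q$, with equality unless $\beta_{k+1}=e^L$. Hence
$$\int\log\beta_{k+1}(y)\,d\pi_k=\int q\log\beta_{k+1}-L\delta_k .$$
Its first marginal is at most $f_0\alpha_k/\alpha_{k+1}\le f_0$, and equals $f_0\alpha_k/\alpha_{k+1}$ wherever $\alpha_{k+1}<1$. Put $e_k=\int f_0\log(\alpha_{k+1}/\alpha_k)$. Using $1-v\le\log(1/v)$,
$$\int\log\alpha_k(x)\,d\pi_k\le\int\log\alpha_{k+1}(x)\,d\pi_k\le\int f_0\log\alpha_{k+1}+(L+\log B)e_k .$$

The factors $f_0$ and $q$ contribute at most $2\log B$ to $H(a_k,b_k)$, and the normalization contributes at most $1$. The sum of the $e_k$ telescopes to at most $L+\log B$, so the average of $(L+\log B)e_k$ is at most $1$. This proves the left inequality.

For the right inequality, apply Proposition 1(i) to $b_k+\eta$ and let $\eta\downarrow0$. Since $\int q\log q\ge0$ and $Rb_k\le1/\alpha_{k+1}$, we get
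$$\int q\log\beta_{k+1}+\int f_0\log\alpha_{k+1}\le W^2/(4t).\qquad∎$$

### A.4 Proof of Proposition 3

Replace each application of $R$ in (1) by an average of $M$ independent samples:

- For $R(q\beta_k)(x)$, use $f_1(Y')\hat\beta_k(Y)$, with $Y\sim R(x,\cdot)$ and $Y'\sim R(Y,\cdot)$.
- For $R(f_0\alpha_k)(x)$, use $f_0(Y)\hat\alpha_k(Y)$, with $Y\sim R(x,\cdot)$.

Every recursive call uses fresh randomness. The ranges follow from $B\le e^L$.

Let $\mathrm{err}$ denote the supremum over $x$ of the mean absolute error. The maps $v\mapsto1/\max(1,v)$ and $v\mapsto\min(e^L,1/v)$ have Lipschitz constants $1$ and $e^{2L}$. Therefore
$$\mathrm{err}(\hat\alpha_k)\le e^L\mathrm{err}(\hat\beta_k)+\frac{e^{2L}}{\sqrt M},\qquad\mathrm{err}(\hat\beta_{k+1})\le e^{3L}\Big(\mathrm{err}(\hat\alpha_k)+\frac1{\sqrt M}\Big).$$
The recursion has depth $O(L^2)$, so some $M=e^{O(L^3)}$ gives the required accuracy. The recursion tree then has size $e^{O(L^5)}$. ∎

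### A.5 Proof of Proposition 4

Norms $\|\cdot\|$ below are $L^2$ norms. Define the mean velocity and its fluctuation by
$$v_u(\xi)=\mathbb E_\Pi[\dot\xi_u\mid\xi_u=\xi],\qquad g_u(\omega)=\dot\xi_u-v_u(\xi_u).$$
Under $\Pi_0$, reversibility shows that $z_j-x_j$ and $z_{j+1}-x_j$ are independent $N(0,s^2I)$ vectors, independent of $x_j$. By (2), the same holds for $\xi_u-x_j$ and $\dot\xi_u$.

**Marginals.** The first plan has law $\Pi$, and conditional resampling preserves this law. Given the Poisson times, every plan therefore has law $\Pi$. In particular, the output has the stated distribution.

**Implementation.** To sample from $\Pi_0$ given $\xi_u$, draw $x_j\sim D(\xi_u)$ and an independent $\dot\xi_u\sim N(0,s^2I)$. These determine $z_j$ and $z_{j+1}$. Then run the chain in both directions. Accepting when the coins at $x_0$ and $x_N$ both show heads gives the conditional law under $\Pi$. Conditioning on $x_0$ is done in the same way.

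The law of the current position has density $A^2/Z$ times the acceptance probability, relative to its law under $\Pi_0$. Hence each draw takes at most $A^2/Z$ trials on average. The expected number of draws is at most $1+2\lambda N$.

**Mean velocity.** In this subsection, let $a_j(z)=\mathbb E_{\Pi_0}[a(x_0)\mid z_j=z]$ and $b_j(z)=\mathbb E_{\Pi_0}[b(x_N)\mid z_j=z]$. Under $\Pi$, the law of $(z_j,x_j,z_{j+1})$ is weighted by $a_j(z_j)b_{j+1}(z_{j+1})/Z$. Gaussian integration by parts in $\dot\xi_u$ gives
$$v_u(\xi_u)=s^2\,\mathbb E_\Pi\big[\cos\theta\,\nabla\log b_{j+1}(z_{j+1})-\sin\theta\,\nabla\log a_j(z_j)\,\big|\,\xi_u\big].$$
Consequently,
$$\int\|v_u(\xi_u)\|\,du\le s^2\sum_{j=2}^N\|\nabla\log b_j(z_j)\|+s^2\sum_{j=1}^{N-1}\|\nabla\log a_j(z_j)\|.\tag{6}$$

The plan remains a Markov chain under $\Pi$. Let $c_j$ be the expected relative entropy of its transition $z_j\to x_j$ with respect to $\Pi_0$. Define $c'_j$ likewise for $x_j\to z_{j+1}$.

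By (5), $s^2\|\nabla\log b_j(z_j)\|^2\le2c_j$. For $j<N$, the log-Sobolev inequality followed by (5) gives
$$c_j\le\frac{s^2}2\|\nabla\log Gb_{j+1}(x_j)\|^2\le c'_j .$$
The chain rule now yields $2\sum_{j<N}c_j+c_N\le\mathrm{KL}(\Pi\|\Pi_0)=H(a,b)/Z$. By Cauchy–Schwarz, the first term in (6) is at most
$$s\sum_{j=2}^N\sqrt{2c_j}\le s\sqrt{(N-2)+2}\,\sqrt{H(a,b)/Z}=\sqrt{tH(a,b)/Z}.$$
Reversing the plan gives the same bound for the second term.

**Fluctuation.** Let $\mathcal E=\int\mathbb E_\Pi|g_u|^2du$. Since $d\Pi/d\Pi_0\le A^2/Z$, we have $Z\mathcal E\le2A^2td$.

Let $\tau_1<\tau_2<\cdots$ be the Poisson times and $\omega_0,\omega_1,\dots$ the successive plans. Let $\omega(u)$ be the plan in use just before time $u$. Set
$$\Sigma=\sum_ig_{\tau_i}(\omega_{i-1}),\qquad I=\int g_u(\omega(u))\,du .$$

Condition on the Poisson times. Given the position at $\tau_i$, the discarded plan $\omega_{i-1}$ is independent of $\omega_i,\omega_{i+1},\dots$, and $g_{\tau_i}(\omega_{i-1})$ has mean zero. The terms of $\Sigma$ are therefore orthogonal. Averaging over the times gives $\mathbb E|\Sigma|^2=\lambda\mathcal E$.

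On the other hand, $\Sigma-\lambda I$ is the integral of a predictable process against the compensated Poisson process. Its second moment is also $\lambda\mathcal E$. The triangle inequality gives $\|I\|\le2\sqrt{\mathcal E/\lambda}\le2\eta/\sqrt Z$.

**Total displacement.** The displacement is the sum of the integrated mean velocity, $I$, and the two jumps $x_0\to z_1$ and $z_N\to x_N$. The first is bounded by (6), because the position at time $u$ has the law of $\xi_u$ under $\Pi$. Each jump has second moment at most $A^2s^2d/Z\le\eta^2/Z$. Adding the four norms completes the proof. ∎

### A.6 Proof of Proposition 5

Take $t=Ns^2=1$, and put $g_i=R^ig$ and $g'_i=R^ig'$. Under a Poincaré inequality with constant $1$, each application of $K_s$ contracts variance by a factor $(1+s^2)^{-2}$ (Chen et al., 2022). Hence $\mathrm{Var}_\mu(g_i)\le B\delta\,4^{-i}$, and
$$H(g_i,1)\le\min\{\delta\log(B/\delta),\ B4^{-i}\}.$$
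The square roots of these bounds sum to $O(\sqrt\delta\log^{3/2}(eB/\delta))$. The same holds for $g'$.

We transport along
$$g_0\to\cdots\to g_m\to g'_m\to\cdots\to g'_0,\qquad m=\lceil C\log(2Bd/\eta)\rceil.$$
Every arrow except the middle one uses Proposition 4, with the pair $(g_i,1)$ or $(1,g'_i)$, with $A=B$, and with error parameter $\eta/(16m)$. We take the smallest $N$ that this permits.

For the middle arrow, we usually keep the point and otherwise redraw it. At a point $x$, let $f=g'_m(x)/g_m(x)$. Repeatedly choose one of the two coins for $g_m,g'_m$ at random and flip it, until heads appears. Recording which coin succeeded gives a step of a random walk on $\mathbb Z$ with up-to-down odds $f$. This takes $2B/(g_m+g'_m)$ flips on average.

Start the walk at $0$. Let $p(x)$ be the probability of reaching $1$ before $-k$, and $p'(x)$ that of reaching $-1$ before $k$. The gambler's ruin formula gives
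$$1-p=\frac1{1+f+\dots+f^k}\le(1-f)_++\frac1k,\qquad g_mp=g'_mp'.$$
Keep $x$ with probability $p(x)$. Otherwise, draw from the density proportional to $g'_m(1-p')$ by rejection from $\mu$. The output has law $g'_m\mu/\delta$.

Let $\bar x$ be the mean of $\mu$. The Poincaré inequality gives $\int|x-\bar x|^4=O(d^2)$. Thus the squared cost of the middle arrow, multiplied by $\delta$, is at most
$$2\int|x-\bar x|^2\Big(|g_m-g'_m|+\frac{g_m+g'_m}k\Big)\le Cd\Big(\sqrt B\,2^{-m}+\frac Bk\Big).$$
This is at most $\eta^2/4$ for a suitable $k=O(Bd/\eta^2)$.

Each walk has expected length at most $(k+1)^2$. The probability of redrawing equals the probability that a sample from $g'_m\mu/\delta$ is accepted, so at most one such sample is needed on average. The middle arrow therefore uses $O(Bk^2/\delta)$ flips, each requiring $O(mN)$ reference calls. Together with Proposition 4, this gives the stated complexity. ∎

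### A.7 Proofs of Theorems 1 and 2

We obtain error $O(\varepsilon)$, which suffices after rescaling $\varepsilon$. Set
$$t=\varepsilon^2/\ell,\qquad L=2\ell^{10}/\varepsilon^6.$$
Proposition 5 gives $W=O(\ell^{3/2})$. Proposition 2 then gives $\mathrm{avg}_k\,\delta_k=O(\varepsilon^4/\ell^6)$. Since $\delta\log^3(eB/\delta)\le C\ell^3\sqrt\delta$ on $[0,1]$, Jensen's inequality yields
$$\mathrm{avg}_k\ \delta_k\log^3(eB/\delta_k)=O(\varepsilon^2).\tag{7}$$

**Theorem 1.** Take $N=1$. Couple the marginals of $\pi_{a_k,b_k}$ by Proposition 1(ii), and the leftover mass by Proposition 5. Averaging over $k$ and using Proposition 2 and (7),
$$W_2^2(f_0,q)\le4t(V+2\ell)+O(\varepsilon^2)=4tV+O(\varepsilon^2).$$
Proposition 1(ii) also gives $W_2^2(q,f_1)\le4tH(1,f_1)\le4t\log B\le4\varepsilon^2$. Hence
$$2\sqrt{t\max(V,0)}\le W\le2\sqrt{t\max(V,0)}+O(\varepsilon).$$

It remains to estimate $V$ within $1$. Draw $k$ uniformly, $X\sim\mu$ and $Y\sim R(X,\cdot)$, and compute
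$$f_1(X)\log\hat\beta_{k+1}(Y)+f_0(X)\log\hat\alpha_{k+1}(X).$$
By Proposition 3, this variable is bounded by $e^{O(L)}$, and its mean is within $1/2$ of $V$. Averaging $e^{O(L)}$ copies suffices. The total number of queries and reference calls is $e^{O(L^5)}$. ∎

**Theorem 2.** Take $A=e^{2L}$ and $N=\lceil A^2d\rceil$. Then Proposition 4 applies with $\eta=\varepsilon$.

By Proposition 3, the ratios $\tilde\alpha_k/\alpha_k$ and $\tilde\beta_k/\beta_{k+1}$ lie in $[(1-L^{-1})^2,\,1-L^{-2}]$. Hence $\theta_0,\theta_1\le1-L^{-2}$, and the leftover mass satisfies $\tilde\delta_k\le\delta_k+4/L$. Using $\tilde a_k\tilde b_k\le a_kb_k$ and $v\log v\ge-1/e$, we also have $H(\tilde a_k,\tilde b_k)\le H(a_k,b_k)+1$. Therefore
$$\mathrm{avg}_k\big[H(\tilde a_k,\tilde b_k)+L\tilde\delta_k\big]\le W^2/(4t)+2\ell+5,$$
and (7) holds for $\tilde\delta_k$.

Next, we check that the algorithm can be run exactly. At each point, $\tilde a_k,\tilde b_k,\theta_0,\theta_1$ are means of random variables in $[0,A]$ that we can sample, by multiplying independent estimators. This gives coins for all four.

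Huber (2016) shows that a coin with probability $\theta/A$, where $\theta\le1-\gamma$, can be converted exactly into one with probability $\theta$, using $O(A/\gamma)$ flips in expectation. With $\gamma=L^{-2}$, this implements the test in step 2 and gives coins for $g$ and $g'$.

The two branches of step 2 output the measures $q\theta_1\mu$ and $q(1-\theta_1)\mu$. Their sum is $q\mu$, which step 3 maps to $Q$.

By Propositions 4 and 5, the root-mean-square displacement in step 2 is at most
$$2\sqrt{t\ \mathrm{avg}_kH(\tilde a_k,\tilde b_k)}+O(\varepsilon)\le W+O(\varepsilon).$$
Step 3 adds at most $2\sqrt{t\log B}+4\varepsilon\le6\varepsilon$.

Finally, the probabilities of the two branches cancel the factors $1/Z$ and $1/\delta$ in their complexities. The expected number of flips is thus $e^{O(L)}\tilde O(d^2)$. Each flip uses $e^{O(L^5)}$ queries and samples from $R$, and each such sample uses $N$ reference calls. ∎

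### A.8 Proof of Proposition 6

The notation in this subsection is independent of that in A.1–A.7.

**Construction.** At each *level* $i=0,\dots,n$, there are three *types*: a decoy $i^*$ and two signed types $i^+,i^-$. Let $\pi$ give mass $a$ to each signed type and mass $b$ to each decoy, where
$$a=\frac1{2n+2+1/8},\qquad b=\frac a{8(n+1)},\qquad\eta=\frac b2,\qquad p=\frac{\eta^2}{36}.$$
Define a matrix on types as follows:

- $M(x,y)=\pi(y)/2$ if one of $x,y$ is a decoy whose level is at most that of the other;
- $M(x,y)=p$ if $x,y$ have the same sign and consecutive levels;
- $M(x,y)=0$ otherwise.

Each row sums to at most $1/2+2p$. In the first distribution, we add the remaining mass of each row to its diagonal entry. In the second, we do the same, except that the remainder of row $n^\pm$ is placed on $n^\mp$. Both matrices are reversible with respect to $\pi$.

Choose all round functions uniformly at random, and give the vertices independent types from $\pi$. A pair $(u,j)$ whose endpoints have types $x,y$ receives an independent bit, equal to $1$ with probability $\eta M(x,y)/\pi(y)\le1/2$.

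A vertex is *marked* if it is a left vertex of type $0^-$ or a right vertex of type $0^+$. The edges are the pairs with bit $1$ and no marked endpoint.

**Matching size.** The fraction of each type on each side is within $2^{-n/2}$ of its mean, with probability $1-o(1)$.

In the first distribution, no edge joins opposite signs. A vertex cover is given by all decoys, the unmarked right vertices of sign $+$, and the unmarked left vertices of sign $-$. Its expected size is $(2n+1/4)a\,4^n$. So $\nu\le\nu_0:=(2n+1/2)a$ with high probability.

In the second distribution, consider the following $2n+1$ disjoint pairs of left and right types:
$$(i^+,(i+1)^+)\ \text{ and }\ ((i+1)^-,i^-)\quad(0\le i<n),\qquad(n^+,n^-).$$
None of these types is marked. Give an edge between such types $x,y$ the weight $1/(\Delta\eta M(x,y))$. The total weight, or *load*, at a vertex of a listed type has mean $1$. Its variance is at most $1/(\Delta\eta p)$ when its $\Delta$ potential neighbors are distinct. They fail to be distinct with probability at most $\Delta^24^{-n}$.

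Take $\Delta=\lceil C/(a^2\eta p)\rceil$. By Markov's inequality, the sum of $|\text{load}-1|$ over these vertices is at most $a4^n/8$ with probability at least $0.98$. Trimming the loads to at most $1$ gives a fractional matching. Since the graph is bipartite, $\nu\ge(2n+3/4)a\ge\nu_0+1/(12n)$ with probability at least $0.95$.

**Reduction to trees.** We use the indifferentiability theorem of Holenstein et al. (2011). It states that a random 14-round Feistel network and its round functions can be replaced by a uniform permutation and a simulator that queries the permutation and its inverse. Against any distinguisher with $r$ queries, the simulator makes $r^{O(1)}$ queries, and the total error is at most $r^{O(1)}2^{-n}$.

Apply this to each of the $\Delta$ networks in turn, letting the distinguisher sample the types and bits itself. We are left with uniform permutations and $r'=(nr)^{O(1)}$ queries. We let each query reveal a pair's other endpoint, its bit and both marks. Except with probability $O(r'^24^{-n})$, each new query returns a vertex not seen before.

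The algorithm therefore explores at most $2r'$ vertices in a forest of rooted $\Delta$-regular trees, always visiting a parent before its child. Each bit equals $1$ with probability $\eta$, regardless of the parent's type $x$. Given the bit, the child's type has law $M(x,\cdot)$ or
$$M'(x,\cdot)=\frac{\pi-\eta M(x,\cdot)}{1-\eta}.$$

Order the types as $0^*,0^+,0^-,1^*,\dots$. Generate the type of each child $w$ by applying the inverse distribution function of the relevant row to an independent uniform variable $U_w\in[0,1]$. This defines the types in each subtree as functions of the type of its root.

Let $\mathcal T_i$ be the set of types of level at least $i$. For $i\ge1$, the rows indexed by $\mathcal T_i$, in either kernel, have three properties:

- they agree on all types up to and including $(i-1)^*$;
- they vary by at most $p$ on each of $(i-1)^+$ and $(i-1)^-$;
- they give mass at least $\eta$ to $i^*$.

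Hence, up to null sets, there are sets $E_i$ and $C_i\subset S_i$ of values of $U_w$, depending on the bit, such that:

- $|E_i|\le3p$, and on $E_i$ the map from parent to child sends $\mathcal T_i$ into $\mathcal T_{i-1}$;
- on $S_i$, it sends $\mathcal T_i$ into $\mathcal T_i$;
- $|C_i|\ge\eta/2$, and the map is constant on $\mathcal T_i$ whenever $U_w\in C_i$ or $U_w\notin E_i\cup S_i$.

Explicitly, $E_i$ is the union of the two intervals spanned by the breakpoints after $(i-1)^+$ and after $(i-1)^-$. The set $S_i$ lies above all these breakpoints, and $C_i$ is its initial segment of length $\eta-2p$.

**Counting sensitive vertices.** Consider the first distribution. Call an explored vertex $w$ *$i$-sensitive* if the mark of some explored vertex in its subtree is nonconstant as the type of $w$ ranges over $\mathcal T_i$. Let $Y_i$ count the $i$-sensitive vertices whose actual type lies in $\mathcal T_i$. We claim that
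$$\mathbb EY_i\le\tfrac12\,\mathbb EY_{i-1}\qquad(1\le i\le n).\tag{8}$$

The following observation accounts for adaptivity. Fix all randomness except $U_w$, and vary $U_w$ only over values for which the type of $w$ lies in $\mathcal T_k$. The run is unchanged until it first explores a vertex that makes $w$ $k$-sensitive. So whether $w$ is $k$-sensitive does not depend on this choice.

Among explored vertices $w$ whose parent has type in $\mathcal T_i$, define three counts:

- $N_S$ counts those that are $i$-sensitive and have $U_w\in S_i$;
- $N_C$ counts those that are $i$-sensitive and have $U_w\in C_i$;
- $N_E$ counts those that are $(i-1)$-sensitive and have $U_w\in E_i$.

Comparing with $U_w\in C_i$ by the observation, first for $k=i$ and then for $k=i-1$, gives
$$\mathbb EN_S\le\frac2\eta\,\mathbb EN_C,\qquad\mathbb EN_E\le\frac{6p}\eta\,\mathbb EY_{i-1}.$$

No type in $\mathcal T_i$ is marked. A vertex counted by $Y_i$ must therefore have a child counted by $N_S-N_C$ or by $N_E$. Also, every vertex counted by $N_S$ is counted by $Y_i$. Thus
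$$N_S\le Y_i\le N_S-N_C+N_E,$$
and in particular $N_C\le N_E$. It follows that $\mathbb EY_i\le(3/\eta)\,\mathbb EN_E\le(18p/\eta^2)\,\mathbb EY_{i-1}$, which is (8). Hence $\mathbb EY_n\le2r'2^{-n}$.

**Coupling.** Run the two distributions with the same root types, bits and uniforms. The level of a child, and whether it is a decoy, depend only on these two attributes of the parent and on the shared randomness. They therefore agree in the two runs. The parent-to-child maps differ only by exchanging the outputs $n^+$ and $n^-$.

Suppose that the transcripts differ, and consider the first explored vertex whose marks disagree. On the path to it, let $w$ be the last vertex where the two maps disagree at the parent's type in the second run. Then $w$ has level $n$ in both runs. Below $w$, the maps of the first run produce both of the disagreeing marks. So $w$ is $n$-sensitive in the first run.

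The transcripts therefore differ with probability at most $\mathbb EY_n\le2r'2^{-n}$. ∎

### A.9 Proofs of Proposition 7 and Theorem 3

**Geometry.** Let $\mathbb D\subset\mathbb C$ be the unit disc, and let
$$\Omega=\mathbb D^{2n}\times[-2,17]\times[0,3],$$
with coordinates $(\zeta,\tau,y)$. By tensorization, its Poincaré constant is $O(1)$. A constant rescaling at the end gives $\sigma=1$.

For $u\in\{0,1\}^{2n}$, define the cell
$$C_u=\{\zeta\in\mathbb D^{2n}:(-1)^{u_i}\,\mathrm{Re}\,\zeta_i\ge1/n\ \text{ for all }i\}.$$
The cells fill at least a fraction $(1-2/n)^{2n}\ge c$ of $\mathbb D^{2n}$. Choose intervals $I_1,\dots,I_\Delta\subset[0,1]$ whose lengths and spacings are $1/(2\Delta)$. Put $\gamma=1/(6n\Delta)$. We use three kinds of regions.

- *Terminals.* The left terminal of $u$ is $C_u\times[-1,0]\times[0,1]$. The right terminal of $v$ is $C_v\times[15,16]\times[0,1]$.
- *Wires.* The wire $(u,j)$ has $y\in I_j$ and starts with cross-section $C_u$ at $\tau=0$. For $\tau\in[i-1,i]$, each disc whose bit is flipped in round $i$ of $\Phi_j$ rotates through the angle $\pi$ at constant speed. For $\tau\in[14,15-\gamma]$, the cross-section is $C_{\Phi_j(u)}$.
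- *Ground.* This is the part of $\Omega$ where $\tau\le-1-\gamma$, or $\tau\ge16+\gamma$, or $y\ge2$.

Let $\rho$ be Lebesgue measure on these regions, with one modification. If $(u,j)$ is not an edge, we keep only the first half of the wire's final straight segment, at density $2$. The total mass of $\rho$ then does not depend on the graph.

For a small $m\in(0,1)$, obtain $\rho_0$ and $\rho_1$ from $\rho$ by adding density $m$ on all left terminals and on all right terminals, respectively. Let $Z$ be their common mass, and set $P_0=\rho_0/Z$ and $Q=\rho_1/Z$. The ground fills at least a third of $\Omega$, so $f_0,f_1\le6$.

To evaluate a density during a round, read the stationary half of the bits, query the round function, and undo the rotation. On the final segment, invert $\Phi_j$ and query the edge. Each evaluation takes $O(1)$ graph queries.

**Separation.** Consider two wires in the same interval $I_j$, at the same $\tau$. Either their stationary bits differ, or they undergo the same rotation and differ in another bit. In both cases they are at least $2/n$ apart in some disc. That coordinate moves at speed at most $\pi$, so the wires are at distance at least $1/(3n)$.

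Let $L_u$ be the union of the left terminal of $u$ and its wires, and let $R_v$ be the right terminal of $v$. All these regions are at distance $\gamma$ from the ground. The regions $L_u$ and $R_v$ are at distance $\gamma$ if an edge joins $u$ to $v$. Every other pair is at distance at least $2\gamma$.

**Lower bound on the cost.** Let $\Lambda$ be the total volume of the left terminals. By König's theorem, there is a vertex cover of size $\nu4^n$. Define $\phi=\gamma^2$ on $L_u$ for uncovered $u$, $\phi=-\gamma^2$ on $R_v$ for uncovered $v$, and $\phi=0$ on the remaining regions. Then $\phi(x)-\phi(x')\le|x-x'|^2$ on the support of $\rho$. Therefore
$$W_2^2(\rho_0,\rho_1)\ge\int\phi\,d(\rho_0-\rho_1)=m\Lambda\gamma^2(2-\nu).$$

**Upper bound on the cost.** Suppose that $\rho$ dominates Lebesgue measure on a domain with Poincaré constant $\varsigma^2$. Let $g,g'\ge-1/2$ be supported there, with equal integrals. The Benamou–Brenier formula, applied to the linear interpolation, gives
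$$W_2(\rho+g,\rho+g')\le\sqrt2\,\varsigma\,\|g-g'\|_{L^2}.\tag{9}$$

We apply (9) to three kinds of domains. Terminals are convex. A wire for an edge, extended back to $\tau=-1$, is a volume-preserving $O(\sqrt n)$-Lipschitz image of a convex set. The ground is a product of discs and a U-shaped planar domain. In each case $\varsigma\le n^{O(1)}$.

Fix a maximum matching, and let $w=\gamma/(1000n)$. For each matched pair, select the gap at the end of its wire. For each unmatched vertex, select the gap between its terminal and the ground. At each selected gap, take two facing slabs of thickness $w$. They are translates of each other by $\gamma+w$. Transport in three steps:

1. Move the excess of each left terminal to its selected slab. Within the ground, move one terminal's excess from each slab facing an unmatched left terminal to a distinct slab facing an unmatched right terminal.
2. Simultaneously translate one terminal's excess across every selected gap, away from the left terminals and toward the right terminals. This restores the ground.
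3. Spread the arriving mass over each right terminal.

The perturbations have densities of magnitude at most $2\Delta m/w$. For small $m$, (9) shows that steps 1 and 3 cost at most $n^{O(1)}m\sqrt\Lambda$. In step 2, a matched pair uses one gap and an unmatched pair uses two. Hence
$$W_2(\rho_0,\rho_1)\le(\gamma+w)\sqrt{m\Lambda(2-\nu)}+n^{O(1)}m\sqrt\Lambda .$$

Take $m$ to be a sufficiently small inverse power of $n$, and put $\kappa=\gamma\sqrt{m\Lambda/Z}$. Since $\Lambda/Z\ge c$, we have $\kappa\ge n^{-O(1)}$. The two bounds prove Proposition 7. ∎

**Theorem 3.** Let $n=\lfloor(d-2)/4\rfloor$. Fill the remaining coordinates with unit intervals, which does not change $W$.

The two cases of Proposition 6 differ in $\sqrt{2-\nu}$ by at least $1/(34n)$. By Proposition 7, an estimate of $W$ within $\kappa/(200n)$ tells them apart. An estimator that succeeds with probability $2/3$ therefore has constant distinguishing advantage, and needs $2^{cn}$ queries. Stopping it at a large constant multiple of its worst-case expected number of queries gives the same bound in expectation.

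Finally, consider a preprocessor with exact output law and cost at most $W+\varepsilon$. Its cost lies in $[W,W+\varepsilon]$. We can sample $P_0$ by rejection, and $\Omega$ has diameter $O(\sqrt d)$. So $\mathrm{poly}(d/\varepsilon)$ runs of the preprocessor estimate $W$ within $2\varepsilon$. For $\varepsilon=d^{-C}$ with $C$ large, each run must therefore use $2^{cd}$ queries in expectation on some input. ∎
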